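# Scenario approach for convex minmax optimization on noncompact decision sets: when it is consistent and how many samples it needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scenario approximations of minmax problems whose cost is convex and 1-Lipschitz in the decision. The decision set is any convex subset of a separable Banach space, possibly unbounded and infinite dimensional. Assif, Chatterjee and Banavar showed that a vanishing tail probability rules out consistency, and they proposed the tail probability as a condition number. For the above class of costs we determine the decision sets on which this picture is complete.

First, their obstruction is the only one, for all problems on the set, if and only if the set contains no $\ell^1$-sequence. Second, the tail probability bounds the sample size uniformly over these problems if and only if the fat-shattering dimension of the set is finite at every scale.

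Quantitatively, if the tail probability at accuracy $\epsilon/4$ is at least $\tau$, then $O\big((D\ln 2D+\ln(1/\beta))/\tau\big)$ scenarios give accuracy $\epsilon$ with confidence $1-\beta$. Here $D\ge1$ bounds the fat-shattering dimension at scale $\epsilon/64$. Neither the diameter nor the linear dimension of the set appears. For small $\epsilon$, $\tau$ and $\beta$, a worst-case lower bound matches this on every set with more than one point, up to constants, the factor $\ln 2D$ and a constant change of scale.

## 1. The problem, earlier results and an outline of the contributions

### 1.1. Minmax problems and their scenario approximations

Let $E\neq\{0\}$ be a separable real Banach space, $B^*$ the closed unit ball of its dual, and $\mathcal X\subset E$ a nonempty convex set. Let $\Theta$ be a metric space with a Borel probability measure $\mathsf P$, and let $\theta_1,\theta_2,\dots$ be independent with law $\mathsf P$. For a cost $f:\mathcal X\times\Theta\to\mathbb R$ we compare
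$$
y^*:=\inf_{x\in\mathcal X}\sup_{\theta\in\Theta}f(x,\theta)
\qquad\text{and}\qquad
y_m:=\inf_{x\in\mathcal X}\max_{i\le m}f(x,\theta_i).
$$
The sequence $(y_m)$ is nondecreasing and never exceeds $y^*$.

**Assumption 1.1.** Each $f(\cdot,\theta)$ is convex and 1-Lipschitz, and each $f(x,\cdot)$ is Borel.

A triple $(\Theta,\mathsf P,f)$ satisfying this assumption is a *convex problem on $\mathcal X$*. Other Lipschitz constants are absorbed by rescaling the norm. We extend $f$ to $E\times\Theta$ by $f(v,\theta):=\inf_{x\in\mathcal X}(f(x,\theta)+\|x-v\|)$, which preserves the assumption. We also fix a dense sequence $\mathcal X_0$ in $\mathcal X$. The infimum defining $y_m$ may be taken over $\mathcal X_0$, so $y_m$ is measurable.

### 1.2. Two requirements on the approximation

Whenever accuracy is measured against $y^*$, we take $y^*$ to be finite. Following [3], we consider two properties.

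**(G1) Consistency:** $y_m\to y^*$ almost surely.

**(G2) An a priori guarantee:** a sample size, known before sampling, for which $\mathsf P^m(y_m\le y^*-\epsilon)\le\beta$.

Both are tied to the *tail probability*
$$
\tau(t):=\inf_{x\in\mathcal X}\mathsf P\big(f(x,\theta)>t\big),\qquad \tau^*(\epsilon):=\tau(y^*-\epsilon).
$$
Testing one decision at a time gives
$$
\mathsf P^m(y_m\le t)\ge(1-\tau(t))^m. \tag{1}
$$
Thus (G1) fails if $\tau^*(\epsilon)=0$ for some $\epsilon>0$. This is the obstruction of [3, §2]. In [3, §3], $\tau^*$ is compared with a condition number. We ask when positivity of $\tau^*$ implies (G1), and when its size governs (G2).

### 1.3. The geometry of the decision set

**Definition 1.2.** A sequence $(x_n)$ in $\mathcal X$ is an *$\ell^1$-sequence* if, for some $\gamma>0$,
$$
\Big\|\sum c_nx_n\Big\|\ge\gamma\sum|c_n|\quad\text{for all finitely supported }(c_n)\text{ with }\sum c_n=0 .
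$$
The sequence need not be bounded.

**Definition 1.3.** Functionals $g_1,\dots,g_n\in B^*$ are *$\gamma$-shattered* if there are reals $s_1,\dots,s_n$ such that, for every $\sigma\in\{\pm1\}^n$, some $x\in\mathcal X$ satisfies $\sigma_i(g_i(x)-s_i)\ge\gamma$ for all $i$. The supremum of such $n$ is denoted by $\operatorname{fat}(\gamma)$.

This is the fat-shattering dimension [11] of $\mathcal X$ acting on $B^*$; see [14] for its relation to Banach space geometry. It does not depend on the cost. It is at most the affine dimension of $\mathcal X$, and it is often finite when that dimension is infinite.

### 1.4. Earlier work and contributions

For convex problems in $\mathbb R^d$, consistency under coercivity was proved in [19]. The theorem of Campi and Garatti [6] leads to sample sizes of order $(d+\ln(1/\beta))/\tau^*(\epsilon)$; bounds on the optimal value are developed from it in [17]. Certificates based on the observed number of supporting scenarios [7, 5] need no dimension, but they are a posteriori.

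Without convexity, [3, §3] proves
$$
\mathsf P^m(y_m\le y^*-\epsilon)\le\mathcal N\exp\big(-m\,\tau^*(\epsilon/4)\big), \tag{2}
$$
where $\mathcal N$ is the covering number of $\{f(x,\cdot):x\in\mathcal X\}$ at radius $\epsilon/4$ in the supremum norm. The margin bounds of [12] are dimension-free for structured costs, and they also control this whole family at once. For general convex costs such uniform control can fail (Example 1.5). Regularization avoids the difficulty on Hilbert balls [21], at a price polynomial in the ratio of diameter to accuracy.

The ***first main contribution*** is Theorem 2.1. The obstruction (1) explains every failure of consistency among convex problems on $\mathcal X$ exactly when $\mathcal X$ has no $\ell^1$-sequence.

The ***second main contribution*** is Theorem 3.4. It implies that every convex problem satisfies
$$
\mathsf P^m(y_m\le y^*-\epsilon)\le(2D)^{CD}\exp\big(-m\,\tau^*(\epsilon/4)/32\big),\qquad D=\max\{1,\operatorname{fat}(\epsilon/64)\}, \tag{3}
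$$
whenever $D$ is finite, with a universal constant $C$. Proposition 3.6 gives a lower bound in terms of $\operatorname{fat}(2\epsilon)$. Up to one logarithm, the fat-shattering dimension therefore replaces the number of decision variables on every convex decision set. The constant $C$ is large, and [6] remains sharper when $D$ is comparable to the linear dimension.

The proof averages feasible points over subsamples. We take this device and its leave-one-out analysis from work on adversarially robust classification by Montasser [18] and by Hanneke and Shaeiri [8], where the averaged quantities are binary. Here they are real and may be far larger than $\epsilon$. The two new steps are Lemma 3.1, which loses only a logarithm of their range, and a localization that removes the range altogether.

### 1.5. Two cautionary examples

**Example 1.4 (convexity is needed).** Let $\mathcal X=\mathbb R$, let $\theta$ be uniform on $[-1,1]$, and let $f(x,\theta)=\sin(x\theta)$. Then $y^*=0$, and $\tau^*(\epsilon)\ge1/2$ for all $\epsilon>0$ by symmetry. The scenarios are almost surely rationally independent, so Kronecker's theorem gives $y_m=-1$ for all $m$.

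**Example 1.5 (uniform convergence is unavailable; cf. [21]).** Let $\mathcal X$ be the unit ball of $\ell^2$, let $\theta=(\theta^j)_j$ be a sequence of fair bits, and let $f(x,\theta)=(\sum_j\theta^jx_j^2)^{1/2}$. Almost surely some coordinate vector has cost $0$ on the entire sample, although its cost on a fresh scenario is $1$ with probability $1/2$. The covering number in (2) is infinite for small $\epsilon$. Nevertheless $\operatorname{fat}(\gamma)\le\gamma^{-2}$ by §3.3, so (3) applies.

## 2. The obstructions to consistency

Put $y^\circ:=\sup\{t:\tau(t)>0\}$, with $\sup\emptyset=-\infty$.

**Theorem 2.1.** *For a nonempty convex subset $\mathcal X$ of a separable Banach space, the following are equivalent.*

*(a) $\mathcal X$ contains no $\ell^1$-sequence.*

*(b) For every convex problem on $\mathcal X$, $y_m\to y^\circ$ almost surely.*

*(c) Every convex problem on $\mathcal X$ with finite $y^*$ and with $\tau^*(\epsilon)>0$ for all $\epsilon>0$ is consistent.*

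*If (a) fails, there is an inconsistent problem with $\Theta$ compact, $\mathsf P$ fully supported, $f$ jointly continuous and affine in $x$, and $\tau^*(\epsilon)\ge1/2$ for all $\epsilon>0$.*

We use two known theorems. The first belongs to a line of work going back to Rosenthal [20] and Talagrand [22].

- **van Handel [23].** Let $\mathcal F$ be a countable, uniformly bounded family of Borel functions on a Polish space. Suppose that the uniform strong law of large numbers over $\mathcal F$ fails for some probability measure. Then there are $\psi_1,\psi_2,\dots\in\mathcal F$ and $\alpha<\alpha'$ such that, for each $J\subset\mathbb N$, some point satisfies $\psi_n>\alpha'$ for $n\in J$ and $\psi_n<\alpha$ for $n\notin J$.
- **Kadec and Pełczyński [10].** A bounded sequence in $L^1(\mathsf P)$ that is not uniformly integrable has a subsequence equivalent to the unit vector basis of $\ell^1$.

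We also need a duality lemma, proved in Appendix A. The ball $B^*$ carries the weak* topology, in which it is compact and metrizable.

**Lemma 2.2.** *Let $h:E\times\Theta\to\mathbb R$ satisfy Assumption 1.1, with $h(0,\cdot)$ bounded and $\mathsf E\,h(x,\theta)\ge a$ for all $x\in\mathcal X$. There is a measurable map $\theta\mapsto(g_\theta,b_\theta)\in B^*\times\mathbb R$, with $b_\theta$ integrable, such that $\varphi_\theta:=g_\theta+b_\theta$ satisfies*
$$
\varphi_\theta\le h(\cdot,\theta)\ \text{ almost surely},\qquad \mathsf E\,\varphi_\theta(x)\ge a\ \text{ for all }x\in\mathcal X .
$$

*Proof of Theorem 2.1.* (a)⇒(b). By (1), $\lim y_m\le y^\circ$ almost surely. For the reverse inequality, fix $t$ with $\tau(t)>0$ and suppose that $\lim y_m<t$ with positive probability.

If $\mathsf P^m(y_m>s)>0$ for some $m$, then independent blocks of length $m$ show that $\lim y_m>s$ almost surely. Our supposition therefore yields $s<t$ such that $y_m<s$ almost surely for all $m$. After adding a constant to $f$, assume $s=0<t$.

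Choose $K$ with $\mathsf P(f(0,\theta)>K)\le\tau(t)/2$, and set
$$
h(x,\theta):=f(x,\theta)^+\,\mathbf 1\{f(0,\theta)\le K\}.
$$
Then $\mathsf E\,h(x,\theta)\ge a:=t\tau(t)/2>0$ on $\mathcal X$. Take $\varphi_\theta$ from Lemma 2.2. Almost surely, for every $m$ there is $x\in\mathcal X_0$ with
$$
\varphi_{\theta_i}(x)\le0\qquad(i\le m). \tag{4}
$$

For $x\in\mathcal X_0$ define $\psi_x(g,b):=\min\{(g(x)+b)^+,1\}$ on $B^*\times\mathbb R$. We claim that this family obeys the uniform strong law. Otherwise van Handel's theorem provides points $x_n$ and levels $0<\alpha<\alpha'<1$. Given $(c_n)$ with sum zero, choose $(g,b)$ for the set $J=\{n:c_n>0\}$. Then
$$
\Big\|\sum c_nx_n\Big\|\ge\sum c_n\big(g(x_n)+b\big)\ge\frac{\alpha'-\alpha}{2}\sum|c_n|,
$$
contrary to (a).

The uniform law and (4) now give points $x_n\in\mathcal X_0$ for which $Y_n:=\varphi_\theta(x_n)$ satisfies $Y_n^+\to0$ in probability. On the other hand $\mathsf EY_n\ge a$. Hence the positive part of $Y_n/\|Y_n\|_1$ has mean at least $1/2$ and tends to zero in probability, so these variables are not uniformly integrable. By the Kadec–Pełczyński theorem, along a subsequence there is $\gamma>0$ such that, whenever $\sum c_n=0$,
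$$
\Big\|\sum c_nx_n\Big\|\ge\Big\|\sum c_nY_n\Big\|_1\ge\gamma\sum|c_n|\,\|Y_n\|_1\ge\gamma a\sum|c_n|.
$$
This again contradicts (a), and (b) follows.

(b)⇒(c). The hypothesis of (c) gives $y^\circ\ge y^*$, while $y_m\le y^*$.

(c)⇒(a). Let $(x_n)_{n\ge0}$ be an $\ell^1$-sequence with constant $\gamma$. By the Hahn–Banach theorem, for each sign sequence $(\sigma_n)_{n\ge1}$ there is $g\in B^*$ with $g(x_n-x_0)=\gamma\sigma_n$ for all $n\ge1$. These functionals form a symmetric compact set that maps continuously onto $\{\pm1\}^{\mathbb N}$. Lift the fair coin measure to this set and symmetrize the lift. Call the result $\mathsf P$, let $\Theta$ be its support, and put $f(x,g):=g(x-x_0)$.

By symmetry, $y^*=0$ and $\tau^*(\epsilon)\ge1/2$ for all $\epsilon>0$. For any $m$, almost surely there is an index $n$ at which all $m$ sampled signs are negative. Hence $y_m\le-\gamma$ for every $m$. ∎

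**Remark 2.3.** Every convex subset of $\mathbb R^d$ satisfies (a). The unit ball of $E$ satisfies it exactly when $E$ contains no isomorphic copy of $\ell^1$. So the balls of $\ell^2$ and $c_0$ qualify, while those of $L^1[0,1]$ and $C[0,1]$ do not. The whole of $\ell^2$ does not qualify either, because $(2^ne_n)_{n\ge1}$ is an $\ell^1$-sequence.

## 3. Finite sample guarantees on general convex decision sets

### 3.1. A general guarantee

> **Plan of the argument.**
>
> **(I)** Average feasible points over all subsamples. If many scenarios are violated when left out, then many functionals are shattered. This costs a logarithm of the range of the relevant affine functions.
>
> **(II)** The set $\mathcal X$ lies near an affine space of dimension at most $D$. There, $O(D)$ scenarios and $O(D\ln2D)$ bits locate a region on which that range is at most a power of $D+1$ times the accuracy.
>
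> **(III)** Convert the leave-one-out estimate into an exponential bound, and sum over the regions.

#### 3.1.1. Three lemmas

The proofs are in Appendix B.

**Lemma 3.1.** *Let $\gamma>0$ and $M\ge1$, and let $D\ge1$ be an integer with $\operatorname{fat}(\gamma/32)\le D$. Let $\sigma$ be uniform on $\{\pm1\}^n$, and let $x$ be a finitely valued random point of $\mathcal X$ on the same probability space. Let $\varphi_1,\dots,\varphi_n$ be 1-Lipschitz affine functions on $E$ such that, for each $i$,*
$$
\varphi_i(x)\le0\ \text{ on }\{\sigma_i=1\},\qquad \mathsf E[\varphi_i(x)\mid\sigma_i=-1]\ge\gamma/2,\qquad|\varphi_i(x)|\le M\gamma/4 .
$$
*Then $n<10^7D\ln(M+1)$.*

Extracting a shattered set from a large Rademacher average, as in [15], would give a bound polynomial in $M$. The one-sided first hypothesis is what permits a logarithm.

**Lemma 3.2.** *If $\mathcal X$ is bounded and $\operatorname{fat}(\gamma_0)\le D$, there is an affine subspace $L\subset E$ of dimension at most $D$ with $\operatorname{dist}(x,L)\le8(D+1)^2\gamma_0$ for all $x\in\mathcal X$.*

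**Lemma 3.3.** *Suppose that finitely many open convex sets in $\mathbb R^d$, $d\ge1$, have a nonempty bounded intersection $K$. There are $c\in K$ and at most $2d+1$ of the sets whose intersection $K'$ satisfies $c+(d+1)^{-3}(K'-K')\subset\overline K$.*

#### 3.1.2. The main theorem

**Theorem 3.4.** *There is a universal constant $C$ with the following property. Consider a convex problem on $\mathcal X$. Let $t\in\mathbb R$ and $\gamma>0$, and let $D\ge1$ be an integer with $\operatorname{fat}(\gamma/32)\le D$.*

*(i) For every $m\ge1$,*
$$
\mathsf P^m(y_m<t)\le(2D)^{CD}\exp\big(-m\,\tau(t+\gamma)/32\big).
$$

*(ii) Suppose that $\mathcal X$ is bounded, and put $V(x):=\mathsf P(f(x,\theta)>t+\gamma)$. There is a measurable rule, not depending on $\mathsf P$, that maps the sample to a nonempty finite list of decisions. The average $\overline V$ of $V$ over this list satisfies*
$$
\mathsf P^m\big(y_m<t\ \text{ and }\ \overline V\ge p\big)\le(2D)^{CD}\exp(-mp/32)\qquad(0\le p\le1).
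$$

Inequality (3) is part (i) with $t=y^*-3\epsilon/4$ and $\gamma=\epsilon/2$. In part (ii), $\overline V$ is the violation probability of a decision drawn uniformly from the list. We make no claim that the rule is computationally efficient.

*Proof.* Part (ii) with $p=\tau(t+\gamma)$ gives (i) for bounded sets. For a general set, apply this to its intersections with balls of increasing radius. Passing to a subset cannot increase $\operatorname{fat}$ or decrease $\tau$, and the corresponding events increase to $\{y_m<t\}$. It remains to prove (ii).

Put $\rho:=(D+1)^2\gamma/4$. By Lemma 3.2, every point of $\mathcal X$ is within distance $\rho$ of an affine space $L$ of dimension $d\le D$. We may enlarge $L$ so that $d\ge1$.

**Step 1: averaging over one cell.** Fix a closed parallelotope $Q\subset L$. Let $Q'$ be its dilate by the factor $2$ about its centre, and put
$$
W:=\{x\in\mathcal X:\operatorname{dist}(x,Q)<2\rho\}.
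$$
This set is convex and relatively open in $\mathcal X$. Call a finite list $T$ of scenarios *$Q$-admissible* if

- $f(\cdot,\theta)\le t+\rho$ on $Q'$ for every $\theta\in T$, and
- some $x\in W$ satisfies $f(x,\theta)<t+\gamma/2$ for every $\theta\in T$.

Sublists of admissible lists are admissible. For admissible $S$, let $x_S$ be the first point of $\mathcal X_0$ that witnesses the second condition. For admissible $T$, define
$$
\bar x(T):=2^{-|T|}\sum_{S\subset T}x_S\in W,
$$
where the sum runs over subsets of indices. For other lists, let $\bar x(T)$ be a fixed point of $\mathcal X$. The map $\bar x$ is measurable and symmetric.

We claim that every admissible $T=(\theta_1,\dots,\theta_j)$ satisfies
$$
\#\big\{i:f(\bar x(T_{-i}),\theta_i)>t+\gamma\big\}\le\kappa:=10^7D\ln\big(10(D+1)^2+1\big), \tag{5}
$$
where $T_{-i}$ omits the $i$-th entry.

For an index $i$ counted in (5), take a 1-Lipschitz affine minorant $\varphi_i$ of $f(\cdot,\theta_i)-t-\gamma/2$ that is exact at $\bar x(T_{-i})$. Write $[b-o,b+o]$ for its range on $Q$. Admissibility gives $b+2o\le\rho$. Since $\varphi_i$ is positive somewhere on $W$, we also have $b+o\ge-2\rho$. Hence $o\le3\rho$ and $b-o\ge-8\rho$, so $|\varphi_i|\le10\rho$ on $W$.

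Let $S$ be a uniformly random sublist of $T$, and set $\sigma_i=1$ exactly when the index $i$ is retained. Then $\varphi_i(x_S)\le0$ on $\{\sigma_i=1\}$, while
$$
\mathsf E[\varphi_i(x_S)\mid\sigma_i=-1]=\varphi_i(\bar x(T_{-i}))>\gamma/2 .
$$
Lemma 3.1, applied to the counted indices with $M=40\rho/\gamma=10(D+1)^2$, proves (5).

**Step 2: an exponential bound for one cell.** We use the forward and backward martingale argument of [1]. Draw $2n$ independent scenarios and put $\bar x_j:=\bar x(\theta_1,\dots,\theta_j)$. For $n<j\le2n$ define
$$
Z'_j:=\mathbf 1\{f(\bar x_{j-1},\theta_j)>t+\gamma\},\qquad Z_j:=Z_j'\,\mathbf 1\{(\theta_1,\dots,\theta_j)\text{ is admissible}\}.
$$

Let $\mathcal B_j$ be the $\sigma$-algebra of events invariant under permutations of the first $j$ scenarios. By exchangeability and (5), $\mathsf E[Z_j\mid\mathcal B_j]\le\kappa/n$. Each $Z_{j'}$ with $j'>j$ is $\mathcal B_j$-measurable. Conditioning successively on $\mathcal B_{n+1},\mathcal B_{n+2},\dots$ gives
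$$
\mathsf E\exp\Big(\sum_jZ_j\Big)\le\big(1+(e-1)\kappa/n\big)^n\le e^{2\kappa}.
$$
In the forward direction, $\mathsf E[e^{-Z'_j}\mid\theta_1,\dots,\theta_{j-1}]\le e^{-V(\bar x_{j-1})/2}$. Hence
$$
\mathsf E\exp\Big(\sum_j\big(V(\bar x_{j-1})/2-Z'_j\big)\Big)\le1 .
$$
On the event $A$ that the whole list is admissible, $Z_j=Z_j'$ for all $j$. The Cauchy–Schwarz inequality yields $\mathsf E\big[\mathbf 1_A\exp(\sum_jV(\bar x_{j-1})/4)\big]\le e^\kappa$. Therefore
$$
\mathsf P^{2n}\Big(A\ \text{ and }\ \frac1n\sum_{j=n}^{2n-1}V(\bar x_j)\ge p\Big)\le e^{\kappa-np/4}. \tag{6}
$$

**Step 3: finding a cell.** For a list $T$ put
$$
K(T):=\{v\in L:\operatorname{dist}(v,\mathcal X)<2\rho,\ \ f(v,\theta)<t+\rho\text{ for all }\theta\in T\}.
$$
This set is bounded, convex and open in $L$.

If $K(T)$ is nonempty, choose a simplex in it whose volume is at least half the supremum of such volumes. For measurability, take the first one with vertices in a fixed countable dense subset of $L$. Use affine coordinates in which its vertices are $0,e_1,\dots,e_d$. By Cramer's rule and convexity,
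$$
K(T)\subset[-2,2]^d,\qquad[-1,1]^d\subset d\,\big(K(T)-K(T)\big). \tag{7}
$$
Cut $[-2,2]^d$ into closed cubes of side $\delta:=1/(3(D+1)^6)$, and call them the *cells of $T$*. There are at most $(12(D+1)^6)^D$ of them.

*Claim.* Suppose that some $x_0\in\mathcal X$ has $f(x_0,\theta)<t$ for all $\theta\in T$. Then there is a sublist $T_0$ of length at most $2D+1$ such that, whenever $T_0\subset T_1\subset T$, the list $T$ is admissible for some cell of $T_1$.

To prove this, take $v_0\in L$ with $\|v_0-x_0\|\le\rho$. Then $v_0\in K(T)$. Lemma 3.3 gives $c\in K(T)$ and $T_0$ such that, for every $T_1$ as above,
$$
c+(d+1)^{-3}\big(K(T_1)-K(T_1)\big)\subset\overline{K(T)}.
$$
Choose $x_c\in\mathcal X$ with $\|x_c-c\|<2\rho$. Its cost is below $t+3\rho$ on $T$. Put
$$
\lambda:=\frac{\gamma}{6\rho}=\frac{2}{3(D+1)^2},\qquad x_1:=(1-\lambda)x_0+\lambda x_c,\qquad v_1:=(1-\lambda)v_0+\lambda c .
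$$
Then $f(x_1,\theta)<t+\gamma/2$ on $T$, $\|x_1-v_1\|<2\rho$, and
$$
v_1+\lambda(d+1)^{-3}\big(K(T_1)-K(T_1)\big)\subset\overline{K(T)}. \tag{8}
$$
Since $v_1\in K(T)\subset K(T_1)$, some cell $Q$ of $T_1$ contains $v_1$. For this cell $x_1\in W$, and $Q'\subset v_1+2\delta[-1,1]^d$ in the coordinates of $T_1$. As $2\delta d\le\lambda(d+1)^{-3}$, (7) and (8) give $Q'\subset\overline{K(T)}$. Both admissibility conditions hold, which proves the claim.

**Step 4: the rule.** We use the block argument of [4]. Put $s:=2D+1$. If $m<4s$, the asserted bound exceeds $1$ for large $C$, so assume $m\ge4s$.

Form $2s$ disjoint blocks of $2\lfloor m/(4s)\rfloor$ scenarios each, and ignore any remainder. For each choice of $s$ blocks, let $T_1$ be their union and $T_2$ the union of the other $s$ blocks. Then $|T_2|=2n$, where $n=s\lfloor m/(4s)\rfloor\ge m/8$.

The rule selects the first pair, consisting of a choice of blocks and a cell $Q$ of $T_1$, for which $T_2$ is $Q$-admissible. It returns the points $\bar x_n,\dots,\bar x_{2n-1}$ computed from $T_2$ and $Q$. If there is no such pair, it returns a fixed point.

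If $y_m<t$, a pair exists: apply the claim to the union of all blocks, and choose $s$ blocks that cover $T_0$. For a fixed choice of blocks, the cells of $T_1$ are independent of $T_2$. Condition on $T_1$, apply (6), and sum over the cells and the choices. The probability in (ii) is at most
$$
4^{s}\big(12(D+1)^6\big)^De^{\kappa}\,e^{-mp/32}\le(2D)^{CD}e^{-mp/32}.\qquad∎
$$

**Remark 3.5 (nonconvex variables).** Suppose that the decision is $(z,x)\in\mathcal Z\times\mathcal X$, where $\mathcal Z$ is any set, and that each $f(z,\cdot,\cdot)$ satisfies Assumption 1.1. Suppose also that $\mathcal N$ of these functions approximate all the others uniformly within $\epsilon/8$.

If $y_m\le y^*-\epsilon$, then one of the $\mathcal N$ convex problems has scenario value below $y^*-3\epsilon/4$. So (3) holds, in outer probability, with an extra factor $\mathcal N$. Up to constants this extends (2), and only the nonconvex variables have to be covered.

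### 3.2. A lower bound on every decision set

Let $m_{\mathcal X}(\epsilon,\tau,\beta)$ be the least $m$ such that $\mathsf P^m(y_m\le y^*-\epsilon)\le\beta$ for all convex problems on $\mathcal X$ with $\tau^*(\epsilon/4)\ge\tau$. It is $\infty$ if no such $m$ exists.

**Proposition 3.6.** *If $0<\tau\le1/20$, $0<\beta\le1/2$ and $\operatorname{fat}(2\epsilon)\ge1$, then*
$$
m_{\mathcal X}(\epsilon,\tau,\beta)\ge\frac{\operatorname{fat}(2\epsilon)+\ln(1/\beta)}{90\,\tau}.
$$

*Proof.* Let $g_1,\dots,g_n$ be $2\epsilon$-shattered with thresholds $s_i$, and put $\varphi_i:=g_i-s_i$. The image of $\mathcal X$ under $(\varphi_1,\dots,\varphi_n)$ contains $[-2\epsilon,2\epsilon]^n$. Indeed, the images of the $2^n$ witnesses meet every closed orthant based at a point of this cube, so that point cannot be strictly separated from their convex hull.

Let $\Theta=\{*,0,1,\dots,n\}$. Give mass $\tau$ to $0$, mass $9\tau/n$ to each $i\ge1$, and the remaining mass to $*$. Define
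$$
f(x,*)=-2\epsilon,\qquad f(x,i)=\varphi_i(x),\qquad f(x,0)=\max\Big\{-\frac1n\sum_i\varphi_i(x),\ \max_i\varphi_i(x)-4\epsilon\Big\}.
$$
Then $y^*=0$, attained where all $\varphi_i$ vanish.

We check that $\tau^*(\epsilon/4)\ge\tau$. If $f(x,0)>-\epsilon/4$, the scenario $0$ already supplies mass $\tau$. Otherwise the numbers $\varphi_i(x)$ are at most $4\epsilon$ and have average at least $\epsilon/4$. The proportion exceeding $-\epsilon/4$ is then at least $2/17>1/9$, which supplies mass at least $\tau$.

Suppose that at most $n/4$ draws fall in $\{1,\dots,n\}$. Choose $x$ with $\varphi_i(x)=-2\epsilon$ for the drawn indices and $\varphi_i(x)=2\epsilon$ for the others. This shows $y_m\le-\epsilon$. By Markov's inequality, and by considering the event that there are no such draws,
$$
\mathsf P^m(y_m\le y^*-\epsilon)\ge\max\big\{1-36m\tau/n,\ e^{-18m\tau}\big\}.
$$
If the left side is at most $\beta$, then $72m\tau\ge n$ and $18m\tau\ge\ln(1/\beta)$. Add these inequalities and take the supremum over $n$. ∎

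Combining the proposition with (3) gives the characterization.

**Corollary 3.7.** *The number $m_{\mathcal X}(\epsilon,\tau,\beta)$ is finite for all $\epsilon>0$ and all $\tau,\beta\in(0,1)$ if and only if $\operatorname{fat}(\gamma)<\infty$ for every $\gamma>0$. Under the hypotheses of Proposition 3.6, with $D=\operatorname{fat}(\epsilon/64)$,*
$$
\frac{\operatorname{fat}(2\epsilon)+\ln(1/\beta)}{90\,\tau}\ \le\ m_{\mathcal X}(\epsilon,\tau,\beta)\ \le\ \Big\lceil\frac{32\,\big(CD\ln2D+\ln(1/\beta)\big)}{\tau}\Big\rceil .
$$

**Remark 3.8.** The conditions in Theorem 2.1 and Corollary 3.7 differ. On the unit ball of $c_0$, positivity of $\tau^*$ implies consistency. However, any finite set of coordinate functionals is $1$-shattered, so no bound on the sample size in terms of $\tau^*$ holds for all accuracies. We do not know whether the factor $\ln 2D$ in the upper bound is ever necessary.

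The two applications below use a direct consequence of Definition 1.3. If $g_1,\dots,g_n$ are $\gamma$-shattered and $g_\lambda:=\sum\lambda_ig_i$, then
$$
\sup_{x,x'\in\mathcal X}g_\lambda(x-x')\ge2\gamma\|\lambda\|_1\qquad(\lambda\in\mathbb R^n). \tag{9}
$$

### 3.3. Scenario bounds for cylinders in Hilbert space

This case covers $d$ unconstrained parameters together with a control of bounded energy.

**Proposition 3.9.** *Let $E$ be a Hilbert space, and let $\mathcal X$ lie within distance $R$ of a $d$-dimensional linear subspace $F$. Then $\operatorname{fat}(\gamma)\le2d+R^2/\gamma^2$. Hence (3) holds with $D=O(1+d+R^2/\epsilon^2)$.*

*Proof.* Suppose that $g_1,\dots,g_n$ are $\gamma$-shattered. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{\lambda:g_\lambda|_F=0\}$, and take $\lambda=\Pi\sigma$ with $\sigma$ uniform on $\{\pm1\}^n$. With $G$ the Gram matrix of the $g_i$,
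$$
\mathsf E\|\lambda\|_1\ge\mathsf E\langle\sigma,\Pi\sigma\rangle\ge n-d,\qquad\mathsf E\|g_\lambda\|^2=\operatorname{tr}(\Pi G)\le n .
$$
By (9), $n-d\le R\sqrt n/\gamma\le(n+R^2/\gamma^2)/2$. ∎

### 3.4. Scenario bounds for decisions of bounded variation

Let $\mathcal X$ consist of the functions in $E=C[0,1]$ with total variation at most $1$. This set is unbounded and infinite dimensional, and it is not precompact even modulo constants.

**Proposition 3.10.** *For this set, $1/(2\gamma)\le\operatorname{fat}(\gamma)\le4+11/\gamma$. Hence, for $\epsilon,\beta\le1/2$ and $\tau\le1/20$,*
$$
c'\,\frac{\epsilon^{-1}+\ln(1/\beta)}{\tau}\le m_{\mathcal X}(\epsilon,\tau,\beta)\le C'\,\frac{\epsilon^{-1}\ln(1/\epsilon)+\ln(1/\beta)}{\tau}
$$
*with universal constants $c',C'>0$.*

*Proof.* Piecewise linear functions with values $\pm\gamma$ at the nodes shatter $\lfloor1/(2\gamma)\rfloor+1$ point evaluations.

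Conversely, suppose that signed measures $g_1,\dots,g_n\in B^*$ are $\gamma$-shattered, and put $\mu:=\sum|g_i|$. Choose points $0=t_0<\dots<t_N=1$ greedily, so that each open interval between consecutive points has $\mu$-measure at most $8$ and $N\le n/8+1$. These points and intervals form at most $n/4+3$ sets.

Let $\lambda$ be a vertex of the polytope of vectors in $[-1,1]^n$ for which $g_\lambda$ gives total mass zero to each of these sets. Then $\|\lambda\|_1\ge3n/4-3$. Summing the oscillations of $x\in\mathcal X$ over the intervals gives $|g_\lambda(x)|\le8$. By (9), $\gamma(3n/4-3)\le8$. The sample bounds follow from Corollary 3.7. ∎

## Appendix A. Proof of Lemma 2.2

On the Bochner space $L^1(\mathsf P;E)$, the function $\Phi(\xi):=\mathsf E\,h(\xi(\theta),\theta)$ is finite, convex and 1-Lipschitz. It is at least $a$ on the constant functions with values in $\mathcal X$. Separating its open epigraph from $\mathcal X\times\{a\}$ gives a continuous affine function $\Psi\le\Phi$ with $\Psi\ge a$ on $\mathcal X$.

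The linear part of $\Psi$ has norm at most $1$. Since $E$ is separable, the standard description of the dual of $L^1(\mathsf P;E)$ gives
$$
\Psi(\xi)=\Psi(0)+\mathsf E\,g_\theta(\xi(\theta))
$$
for a weak* measurable map $\theta\mapsto g_\theta\in B^*$.

Let $(v_j)$ be dense in $E$, and put
$$
b_{\theta,n}:=\min_{j\le n}\big(h(v_j,\theta)-g_\theta(v_j)\big),\qquad b_\theta:=\inf_nb_{\theta,n}.
$$
Apply $\Psi\le\Phi$ to a simple function that selects a minimizing $v_j$. This gives $\mathsf E\,b_{\theta,n}\ge\Psi(0)$. The functions $b_{\theta,n}$ decrease in $n$ and are uniformly bounded above, so $b_\theta$ is integrable and $\mathsf E\,b_\theta\ge\Psi(0)$. Redefine $b_\theta$ on the null set where it is infinite. By continuity, $g_\theta+b_\theta\le h(\cdot,\theta)$ almost surely. Finally $\mathsf E\,\varphi_\theta(x)\ge\Psi(x)\ge a$ on $\mathcal X$. ∎

## Appendix B. Proofs of Lemmas 3.1, 3.2 and 3.3

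*Proof of Lemma 3.1.* Suppose that the conclusion fails. Put $k:=20D$ and $r:=\lceil2\cdot480^2\ln(M+1)\rceil$. Then $kr\le n$, and after dropping indices we may assume $n=kr$. Define
$$
a_i:=\mathsf E|\varphi_i(x)|\ge\gamma/4,\qquad u_i:=\varphi_i(x)/a_i .
$$
Thus $\mathsf E|u_i|=1$ and $|u_i|\le M$.

**Step 1: new signs.** We construct a uniform sign vector $\xi$ with $\mathsf E[\xi_iu_i]\ge1/4$ for every $i$. The construction is a coupling form of the contraction principle [13].

Let $\chi(u):=u^+-u^-/2$, which is 1-Lipschitz. Write
$$
p=\mathsf Eu_i^+,\qquad q=\mathsf E[u_i^-\mathbf 1_{\sigma_i=-1}],\qquad q'=\mathsf E[u_i^-\mathbf 1_{\sigma_i=1}].
$$
The positive part of $u_i$ is supported on $\{\sigma_i=-1\}$. Moreover $q\le p$ and $p+q+q'=1$. Hence
$$
\mathsf E[-\sigma_i\chi(u_i)]=p-q/2+q'/2\ge1/4 .
$$

Start with $\xi=-\sigma$ and replace its coordinates in order. At stage $i$, let $c$ be a conditional median of $u_i$ given the current signs $(\xi_j)_{j\ne i}$. Put $\xi_i':=\operatorname{sign}(u_i-c)$. Resolve ties with additional randomness so that $\xi'_i$ is conditionally fair. The sign vector then remains uniform, and
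$$
\mathsf E[\xi_i'u_i]=\mathsf E|u_i-c|\ge\mathsf E\big[\xi_i(\chi(u_i)-\chi(c))\big]=\mathsf E[-\sigma_i\chi(u_i)]\ge1/4 .
$$
The last equality holds because the old sign $\xi_i=-\sigma_i$ is independent of the other current signs. Later stages do not change coordinate $i$. For the final vector we therefore have
$$
\mathsf E[u_i\mid\xi_i]=\alpha_i+b_i\xi_i,\qquad b_i\ge1/4, \tag{10}
$$
with constants $\alpha_i,b_i$.

**Step 2: conditioning on few signs.** Fix $i$ and a value $s$ of $\xi_i$, and write $\mathsf E_s$ for expectation given $\xi_i=s$. Let $h$ be $1+u_i^+$ or $1+u_i^-$. Reweight the conditional probability by the density $h/\mathsf E_sh\le M+1$. Under the new measure, the law of $(\xi_j)_{j\ne i}$ has relative entropy at most $\ln(M+1)$ with respect to the uniform law.

By subadditivity of entropy, the relative entropies of its marginals on $r$ disjoint sets of $k-1$ indices sum to at most $\ln(M+1)$. Averaging over such families, a uniformly random $(k-1)$-set $J\not\ni i$ has mean relative entropy at most $\ln(M+1)/r$. The marginal on $J$ has density $\mathsf E_s[h\mid\xi_J]/\mathsf E_sh$. The inequalities of Pinsker and Jensen give
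$$
\mathsf E_J\,\mathsf E_s\big|\mathsf E_s[h\mid\xi_J]-\mathsf E_sh\big|\le\sqrt{2\ln(M+1)/r}\;\mathsf E_sh\le\mathsf E_sh/480 .
$$
The difference of the two choices of $h$ is $u_i$, and their unconditional means add up to $3$. Hence
$$
\Delta_{i,I}:=\big|\mathsf E[u_i\mid\xi_I]-\mathsf E[u_i\mid\xi_i]\big|
$$
has mean at most $1/160$ when $I$ is a uniformly random $k$-set containing $i$. Summing over $i$, we find a fixed $k$-set $I$ with
$$
\mathsf E\sum_{i\in I}\Delta_{i,I}\le k/160 .
$$

**Step 3: a shattered set.** The expected number of $i\in I$ with $\Delta_{i,I}>1/8$ is at most $k/20$. So for at least $2^{k-1}$ values of $\xi_I$ there are at most $k/10$ such indices. For each of these values, the point $z=\mathsf E[x\mid\xi_I]$ lies in $\mathcal X$ by convexity. By (10),
$$
\xi_i\big(\varphi_i(z)-a_i\alpha_i\big)\ge a_i/8\ge\gamma/32 \tag{11}
$$
for all $i\in I$ outside an exceptional set, which we enlarge to have exactly $k/10$ elements.

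There are at most $\binom{k}{k/10}\le2^{0.47k}$ exceptional sets. One of them serves at least $2^{0.53k-1}$ sign vectors. These have at least $2^{0.43k-1}$ distinct restrictions to its complement. Since $k=20D\ge20$,
$$
2^{0.43k-1}>2^{0.29k}\ge\sum_{j\le D}\binom kj .
$$
By the Sauer–Shelah lemma, these restrictions display every sign pattern on some $D+1$ indices. By (11), the linear parts of the corresponding $\varphi_i$ are $(\gamma/32)$-shattered. This contradicts $\operatorname{fat}(\gamma/32)\le D$. ∎

*Proof of Lemma 3.2.* We use a maximal determinant argument of the kind used to compare widths [16]. Put $\rho_0:=4(D+1)^2\gamma_0$. Consider all configurations consisting of an integer $0\le d\le D+1$, points $x_0,\dots,x_d\in\mathcal X$ and functionals $g_1,\dots,g_d\in B^*$. Give each the score
$$
\rho_0^{-d}|\det A|,\qquad A_{ij}:=g_i(x_j-x_0),
$$
where the empty determinant is $1$. The supremum of the scores is finite and at least $1$. Choose a configuration with at least half this score. Each minor of order $d-1$ comes from another configuration, so the entries of $A^{-1}$ are at most $2/\rho_0$ in absolute value.

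Suppose that $d=D+1$. For each sign vector $\sigma$, the vector $\lambda=\frac1{2d}\mathbf 1+\gamma_0A^{-1}\sigma$ lies in $[0,1/d]^d$. The points $x_0+\sum\lambda_j(x_j-x_0)$ therefore belong to $\mathcal X$, and they $\gamma_0$-shatter $g_1,\dots,g_d$. This is impossible, so $d\le D$.

Let $L$ be the affine hull of $x_0,\dots,x_d$. For $x\in\mathcal X$, let $v\in L$ be the point with $g_i(v)=g_i(x)$ for all $i$. Appending $x$ and any $g\in B^*$ to the configuration multiplies the determinant by $g(x-v)$. Hence $|g(x-v)|\le2\rho_0$ for all $g\in B^*$, that is, $\|x-v\|\le2\rho_0$. ∎

*Proof of Lemma 3.3.* This is the sparse approximation argument of [9, 2]. Denote the sets by $P_i$, and place the origin at the centroid $c$ of $K$. The classical centroid inclusion $-\overline K\subset d\,\overline K$ gives $-K^\circ\subset dK^\circ$ for the polar body. Moreover $K^\circ=\operatorname{conv}\bigcup_iP_i^\circ$, and each $P_i^\circ$ is compact.

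Choose $u_1,\dots,u_d\in\bigcup_iP_i^\circ$ with maximal absolute determinant. By Cramer's rule, each $u\in K^\circ$ has the form $\sum t_ju_j$ with $|t_j|\le1$. The point $u_0:=-d^{-2}\sum_{j\ge1}u_j$ lies in $K^\circ$. By Carathéodory's theorem it is a convex combination of at most $d+1$ points of $\bigcup_iP_i^\circ$.

Keep one set $P_i$ for each of these points and for each of $u_1,\dots,u_d$. Let $K'$ be the intersection of the sets kept. Its polar contains $0,u_0,\dots,u_d$, so
$$
u=\sum_{j\ge1}(1+t_j)u_j+d^2u_0\in(d^2+2d)(K')^\circ .
$$
Taking polars gives $K'\subset(d^2+2d)\overline K$. Therefore $K'-K'\subset(d^2+2d)(d+1)\overline K\subset(d+1)^3\,\overline K$. ∎
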